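# THE MINIMAX RISK FOR A SPARSE NORMAL MEAN VECTOR, TO SECOND ORDER IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

A vector of length $n$ with at most $k$ nonzero components, either nonnegative or of arbitrary sign, is observed in standard Gaussian white noise. Its minimax squared error is customarily approximated by $n\,m(k/n)$, where $m$ is the value of a scalar restricted Bayes problem. We determine the error of this approximation at a fixed proportion of nonzero components. For every $0<\varepsilon<1$ and $k=n\varepsilon+o(\sqrt n)$, the minimax risk is $n\,m(k/n)-\Delta(\varepsilon)+o(1)$.

The constant $\Delta(\varepsilon)$ is finite and positive. It is the value of a variational problem for a Gaussian shift experiment. Under a nondegeneracy condition, which we verify for all sufficiently small $\varepsilon$, it is an infimum of semidefinite programs. Placing $k$ independent draws from the scalar least favorable distribution at random positions is first-order least favorable, but for no $\varepsilon$ is it second-order least favorable.

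*Key words and phrases.* Compound decisions, Fisher information, least favorable prior, minimax Bayes method, nearly black object, second-order minimaxity.

## 1. Introduction.

The minimax risk over a restricted parameter space measures what the restriction is worth to the statistician. In high dimensions it is usually evaluated by asking only that the restriction hold on average. The coordinates then decouple, and a scalar problem remains. This minimax Bayes method underlies the sharp constants of Pinsker (1980) and of Donoho and Johnstone (1994). This paper finds what the method loses in the basic model of sparsity.

Let $X_i\sim N(\theta_i,1)$, $i=1,\dots,n$, be independent. Let $T$ be either $[0,\infty)$ or $\mathbb R$; all results hold for both choices. Write $\|\theta\|_0$ for the number of nonzero components, and set

$$R_{n,k}=\inf_{\hat\theta}\ \sup\{E_\theta|\hat\theta-\theta|^2:\ \theta\in T^n,\ \|\theta\|_0\le k\}.\tag{1}$$

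For a single coordinate, let $R(\theta,d)$ be the risk of a rule $d$ and $r(G)$ the Bayes risk of a prior $G$. The scalar problem is

$$m(\varepsilon)=\sup_H r\big((1-\varepsilon)\delta_0+\varepsilon H\big)=\inf_d\Big\{(1-\varepsilon)R(0,d)+\varepsilon\sup_{T}R(\theta,d)\Big\},\tag{2}$$

where $H$ ranges over probability measures on $T$ [Bickel (1983), Johnstone (1994)]. The best rule of the form $\hat\theta_i=d(X_i)$ has maximum risk $n\,m(k/n)$. We study the difference $n\,m(k/n)-R_{n,k}$, which is of interest in three settings.

*Nearly black objects.* Donoho, Johnstone, Hoch and Stern (1992) proposed $m_n(\varepsilon)=n^{-1}R_{n,\lfloor n\varepsilon\rfloor}$, with $T=[0,\infty)$, as a benchmark for the recovery of sparse images. They proved that $m_n(\varepsilon)\to m(\varepsilon)$. Johnstone (1994) gave three terms of the limit $m(\varepsilon)$ as $\varepsilon\to0$. Guo, Weng and Maleki (2022) obtained two terms of the minimax risk as $k/n\to0$, with an added constraint on signal strength. These expansions are in the sparsity and the signal strength. They do not say how fast the benchmark approaches its limit. The standard proof of convergence uses independent coordinates with a slightly reduced $\varepsilon$, and so gives up at least order $\sqrt n$ in total risk.

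*Compound decisions.* Hannan and Robbins (1955) compared coordinatewise rules with general permutation invariant rules when the empirical distribution of the $\theta_i$ is known. For bounded normal means, Greenshtein and Ritov (2009) showed that the total risks differ by $O(1)$. Han and Niles-Weed (2024) and Liang and Han (2025) developed the comparison further, the latter with bounds of order $\log^2n$ for sub-Gaussian configurations. Problem (1) differs in two ways. The least favorable signals are unbounded, with exponential tails. Also, Nature may randomize the empirical distribution, and we shall see that the choice of randomization affects the constant.

*Least Fisher information.* By the identity of Brown (1971), $1-m(\varepsilon)$ is the least Fisher information of a Gaussian variable subject to occasional additive contamination. Mallows (1978) posed this problem for $T=\mathbb R$ and guessed a geometric solution on a lattice. Bickel and Collins (1983) studied the discreteness of such solutions. Likewise, $n-R_{n,k}$ is the least total Fisher information of a Gaussian vector with at most $k$ additive outliers. We make no assumption about the spacing of the atoms in the scalar solution.

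Section 2 defines the second-order constant and states the theorems. Section 3 proves them, with several steps deferred to the Appendix. Section 4 discusses scope and related methods.

## 2. Main results.

Fix $0<\varepsilon<1$, and let $\phi$ be the standard normal density. The supremum in (2) is attained by a prior $G=(1-\varepsilon)\delta_0+\varepsilon H$ (see Section A1). Put $f=\phi*G$, and let $d(x)=x+f'(x)/f(x)$ be the Bayes rule. Define

$$M=\sup_TR(\theta,d),\qquad s(\theta)=M-R(\theta,d).$$

The *slack* $s$ is entire, nonnegative on $T$ and positive at $0$. It vanishes on the support of $H$, which is unbounded. Call the zeros of $s$ in $T$ *contact points*, denote their set by $\mathcal Z$, and write $p_z=G\{z\}$.

*The limiting problem.* Let $\mathcal H$ be the space of mean zero functions in $L^2(f)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $\|v\|_1^2=\int v'^2f$. Let $e_\theta(x)=\phi(x-\theta)/f(x)$, and use dots for derivatives in $\theta$.

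A finite set $F\subset\mathcal Z$ divides the support of $G$ into *cells*: the point $0$, each atom in $F$, and the remainder, labeled $*$. Let $p_c$ be the mass of cell $c$, and let $e_cf$ be the density of $X$ given that cell. The between-cell covariance operator on $\mathcal H$ is

$$K_F=\sum_cp_c\,(e_c-1)\otimes(e_c-1),\qquad 0\le K_F<I.\tag{3}$$

Let $\mathcal C_F$ be the cone of functions

$$h=\sum_{z\in F}\Big\{\alpha_z(e_z-e_*)+\beta_z\dot e_z+\tfrac12\gamma_z\ddot e_z\Big\}\tag{4}$$

whose coefficients obey the following restrictions:

- $\gamma_z=0$ if $p_z>0$ and $s''(z)>0$;
- $\gamma_z\ge0$ if $p_z>0$ and $s''(z)=0$;
- $\alpha_z\ge0$ and $\beta_z=\gamma_z=0$ if $p_z=0$.

The coefficients describe changes of order $n^{-1/2}$ in the mass, position and spread of an atom. The mass at $0$ is held fixed. The cost of $h$ is

$$B(h)=\sum_{z\in F:\,p_z>0}\frac1{p_z}\Big\{\frac{s''(z)}2\beta_z^2+\frac{s^{(4)}(z)}{24}\gamma_z^2\Big\}.\tag{5}$$

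Let $\mathcal H_F\subset\mathcal H$ be the finite-dimensional space spanned by $\mathcal C_F$ and the functions $e_c-1$. Take a random $h\in\mathcal C_F$ with finite second moment, and an independent $\xi\sim N(0,I-K_F)$ on $\mathcal H_F$. Let $\Lambda$ be the density of $Y=h+\xi$ with respect to $N(0,I)$. The *relative score* $\sigma=\nabla\log\Lambda(Y)$ lies in $\mathcal H_F$, so it is a random function of $x$. Define

$$\mathcal E_F(h)=EB(h)+E\|\sigma\|_1^2,\qquad \Delta(\varepsilon)=\inf_F\ \inf_{\text{law of }h}\mathcal E_F(h).\tag{6}$$

**THEOREM 1.** *Let $0<\varepsilon<1$ and $k=n\varepsilon+o(\sqrt n)$. Then, as $n\to\infty$,*

$$R_{n,k}=n\,m(k/n)-\Delta(\varepsilon)+o(1).\tag{7}$$

*In particular,*

$$m_n(\varepsilon)=m(\varepsilon)-\frac{\Delta(\varepsilon)+(n\varepsilon-\lfloor n\varepsilon\rfloor)\,m'(\varepsilon)}n+o(n^{-1}).$$

*First-order least favorable priors.* The obvious candidate for Nature chooses $k$ positions at random and fills them with independent draws from $H$. Let $w(x)=P(\theta\ne0\mid X=x)$ under $G$. With expectations taken under $f$, put

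$$\rho=\frac{\operatorname{Var}w}{\varepsilon(1-\varepsilon)},\qquad \Delta_0(\varepsilon)=\rho\,\frac{E\,w'^2}{E\,w(1-w)}.\tag{8}$$

**THEOREM 2.** *For $\varepsilon$ and $k$ as in Theorem 1, this candidate prior has Bayes risk $n\,m(k/n)-\Delta_0(\varepsilon)+o(1)$, and*

$$0<\Delta(\varepsilon)<\Delta_0(\varepsilon)<\infty.$$

Thus the best coordinatewise rule exceeds the minimax risk by a bounded amount that does not vanish. Neither that rule nor the candidate prior is optimal to second order.

*A simpler form.* Call $\varepsilon$ *nondegenerate* if $p_z>0$ and $s''(z)>0$ at every contact point. Then each $\mathcal C_F$ is a linear space. Let $D$ be the symmetric operator on $\mathcal H_F$ with $\langle Dv,v\rangle=\|v\|_1^2$.

**THEOREM 3.** *If $\varepsilon$ is nondegenerate, Gaussian laws suffice in (6), and*

$$\Delta(\varepsilon)=\inf_F\ \inf_S\Big\{\operatorname{tr}(BS)+\operatorname{tr}D(\Sigma+\Sigma^{-1}-2I)\Big\},\qquad \Sigma=I-K_F+S,\tag{9}$$

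*where $S$ ranges over covariance operators on $\mathcal C_F$. Every sufficiently small $\varepsilon$ is nondegenerate.*

For each $F$, the inner problem in (9) is a finite semidefinite program.

## 3. Reduction to the limiting problem.

Constants $c,C>0$ may depend on $\varepsilon$ and may change from line to line. The letter $Z$ denotes a standard normal variable, and $\tilde u(\theta)=Eu(\theta+Z)$.

Call $u$ *tame* if $|u(x)|\le C(1+\operatorname{dist}(x,T))^C$. Every moment of $u(X)$ is then bounded over $\theta\in T$. For tame $u\in\mathcal H$, the function $\psi_u(x)=f(x)^{-1}\int_x^\infty uf$ is tame, and (see Section A1)

$$\tilde u(\theta)=E_\theta\big[(\theta-d(X))\psi_u(X)\big],\qquad \langle u,v\rangle=\int\psi_uv'f,\qquad \|v\|\le C\|v\|_1\tag{10}$$

for $v\in\mathcal H$ with $\|v\|_1<\infty$. Stein's (1981) unbiased risk estimate gives

$$s=\tilde u_*,\qquad u_*=M-1-2f''/f+(f'/f)^2.\tag{11}$$

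The function $u_*$ and its derivatives are tame. Section A1 also shows that $m'(\varepsilon)=s(0)$ and

$$n\,m(k/n)=(n-k)R(0,d)+kM+O\big((k-n\varepsilon)^2/n\big).\tag{12}$$

Let $\pi$ be a prior on the parameter set in (1), and put $D_i=E[\theta_i\mid X]-d(X_i)$. Comparing the Bayes rule of $\pi$ with the coordinatewise rule gives the identity

$$(n-k)R(0,d)+kM-r(\pi)=\mathcal S(\pi)+J(\pi),\tag{13}$$

where

$$\mathcal S(\pi)=E\Big[\sum_{\theta_i\ne0}s(\theta_i)+(k-\|\theta\|_0)s(0)\Big],\qquad J(\pi)=\sum_iED_i^2.$$

By the minimax theorem, $R_{n,k}=\sup_\pi r(\pi)$ [e.g., Johnstone (2019), Chapter 4]. So Theorem 1 asserts that $\inf_\pi(\mathcal S+J)\to\Delta(\varepsilon)$.

We shall use the fact that the relative score in (6) is the unique function of $Y$ satisfying

$$E[\langle Y-\sigma,u\rangle\,b(Y)]=E[\partial_ub(Y)]\tag{14}$$

for all directions $u$ and smooth compactly supported $b$. It does not change if $\mathcal H_F$ is enlarged to another finite-dimensional subspace of $\mathcal H$.

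*Constructing priors.* One half of the theorem comes from the following result, proved in Section A2.

**PROPOSITION 1.** *If $h\in\mathcal C_F$ takes finitely many values, there are priors $\pi_n$ with $\mathcal S(\pi_n)+J(\pi_n)\to\mathcal E_F(h)$. For $F=\emptyset$ they are the candidate priors of Theorem 2.*

Any admissible $h$ is an $L^2$ limit of finitely valued ones. We have $\sigma=Y-(I-K_F)^{-1}E[\xi\mid Y]$. Along such a sequence, the functions $y\mapsto E[\xi\mid Y=y]$ converge locally uniformly, and $E[\xi\mid Y]$ has bounded fourth moments. Hence $\mathcal E_F$ converges, and

$$\limsup_n\ \inf_\pi(\mathcal S+J)\le\Delta(\varepsilon)<\infty.$$

*Removing distant atoms.* The converse is harder because Nature can perturb infinitely many atoms. A perturbation is controlled only after convolution with $\phi$. Discarding its distant part could therefore destroy cancellations and increase its size without bound. We rule this out using a lower bound on the slack, proved in Section A3.

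**PROPOSITION 2.** *For all large $r$, $\max_{[r,r+1]}s\ge\exp(-r^{1.9})$.*

Let $s_0(\theta)=s(\theta)\min(|\theta|,1)$. Let $\mathcal N\subset\mathcal H$ consist of the tame $u$ with $\tilde u=O(s_0)$ on $T$. For $z\in\mathcal Z\cup\{0\}$, let $\nu_z$ be the order of the zero of $\theta s(\theta)$ at $z$. For $0\le a<\nu_z$, Section A4 constructs tame functions $u_{z,a}$ such that, for every small $\eta>0$,

$$\tilde u_{z,a}(\theta)=(\theta-z)^a\,1\{|\theta-z|<\eta\}+O(s_0(\theta))\quad\text{on }T.\tag{15}$$

These functions read off the coefficients of a perturbation at $z$. Put $e_H=(\phi*H)/f$ and $v_0=e_H-e_0$. For $t>0$, define a finite rank operator on $\mathcal H$ by

$$Qv=\sum_{z\in F\cup\{0\}}\ \sum_{a<\nu_z}\frac{\langle v,u_{z,a}\rangle}{a!}\ \partial_\theta^a\Big[e^{-t\theta^2/2}(e_\theta-e_H)\Big]_{\theta=z}.\tag{16}$$

It damps the perturbation, truncates it to $F\cup\{0\}$ and restores total mass zero. Section A5 deduces from Proposition 2 that this costs almost nothing.

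**PROPOSITION 3.** *Given $\eta>0$, one can choose $t$, $F$, functions $u_{z,a}$ satisfying (15), and a finite-dimensional space $\mathcal N_1\subset\mathcal N$, so that*

$$\|Qv\|\le(1+\eta)\|v\|\ \ (v\in\mathcal H),\qquad \|Qv\|_1\le(1+\eta)\|v\|_1\ \ (v\perp\mathcal N_1),\qquad\|Qv_0-v_0\|_1\le\eta.$$

**PROOF of Theorem 1.** Take priors along a subsequence such that $\mathcal S\to\mathcal S_\infty$, $J\to J_\infty$ and

$$\mathcal S_\infty+J_\infty=\liminf_n\ \inf_\pi(\mathcal S+J).$$

We must show that this sum is at least $\Delta(\varepsilon)$. Fix a small $\delta>0$ and apply Proposition 3 with $\eta=\delta^2$.

*Step 1: a limit experiment.* Let $\mathcal U\subset\mathcal H$ be a finite-dimensional space of tame functions. Define $\mathbf u(x)\in\mathcal U$ by $\langle\mathbf u(x),u\rangle=u(x)$. Let $Y_n=n^{-1/2}\sum_i\mathbf u(X_i)$, and let $Y_n^i$ omit the $i$th term.

Let $\Psi:\mathcal U\to\mathcal U$ be bounded with two bounded derivatives. Apply (10) conditionally on $\theta$ and the observations other than $X_i$. This gives

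$$E\langle\mathbf u(X_i),\Psi(Y_n^i)\rangle=E\big[D_i\,\psi_{\Psi(Y_n^i)}(X_i)\big].$$

Sum over $i$, expand $\Psi$ about $Y_n$ and use the Cauchy–Schwarz inequality:

$$E\Big[\langle Y_n,\Psi(Y_n)\rangle-\frac1n\sum_i\langle\mathbf u(X_i),\Psi'(Y_n)\mathbf u(X_i)\rangle\Big]\le\Big(\frac Jn\sum_iE\,\psi_{\Psi(Y_n)}(X_i)^2\Big)^{1/2}+o(1).\tag{17}$$

With $\dim\mathcal U=1$ and $\Psi=\tanh$, this shows that $E\|Y_n\|$ is bounded. Hence $n^{-1}\sum u(X_i)\to\int uf$ in $L^1$ for every tame $u$. Taking trigonometric $u$ and conditioning on $\theta$, we see that the empirical distribution $G_n$ of the $\theta_i$ tends weakly to $G$ in probability.

Now let $\mathcal U$ be spanned by $\mathcal N_1$ and the centered functions $u_{z,a}$ in (16). Define $K$ by $\langle Ku,u\rangle=\operatorname{Var}_G\tilde u$. Apply the central limit theorem conditionally on $\theta$. Along a further subsequence,

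$$\big(E[Y_n\mid\theta],\,Y_n\big)\Rightarrow(h,Y),\qquad Y=h+\xi.$$

Here $\xi$ is centered Gaussian, independent of $h$, with covariance form $I-K$ restricted to $\mathcal U$.

For compactly supported $\Psi$, (17) becomes

$$E[\langle Y,\Psi(Y)\rangle-\operatorname{div}\Psi(Y)]\le\big(J_\infty E\|\psi_{\Psi(Y)}\|^2\big)^{1/2}.$$

By (10) and the Riesz representation theorem, there is an $\mathcal H$-valued function $\sigma$ of $Y$ with

$$E\|\sigma\|_1^2\le J_\infty,\qquad E\langle Y-\sigma,\Psi(Y)\rangle=E\operatorname{div}\Psi(Y).\tag{18}$$

Since $E\|Y\|<\infty$, the identity extends to bounded $\Psi$ with bounded derivative. Truncated linear $\Psi$ and (10) then give

$$E\langle Y,u\rangle^2\le C\|u\|^2\qquad(u\in\mathcal U),\tag{19}$$

with $C$ independent of $\mathcal U$.

Because $\mathcal S$ is bounded, $n^{-1/2}\sum s_0(\theta_i)\to0$ in $L^1$. For $u\in\mathcal N_1$ we therefore have $\langle h,u\rangle=0$, and also $Ku=0$. Gaussian integration by parts in (18) now shows that $\sigma\perp\mathcal N_1$.

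*Step 2: the cone and the cost.* Put $m_{z,a}=\langle h,u_{z,a}\rangle$. Since $k-\|\theta\|_0$ has bounded mean and $k-n\varepsilon=o(\sqrt n)$, we have $m_{0,0}=0$.

For $z\in F$, (15) shows that $m_{z,a}$ is the limit of

$$\sqrt n\int_{|\theta-z|<\eta'}(\theta-z)^a\,d(G_n-G),$$

whatever the small number $\eta'$. If $p_z=0$, then $m_{z,0}\ge0$ and $|m_{z,a}|\le\eta'm_{z,0}$ for $a\ge1$, so these higher coefficients vanish. If $\nu_z\ge4$, the same argument gives $m_{z,2}\ge0$ and $m_{z,a}=0$ for $a\ge3$.

Suppose $p_z>0$ and $\nu_z=2a$ with $a\in\{1,2\}$. Near $z$, we have $s(\theta)\sim s^{(2a)}(z)(\theta-z)^{2a}/(2a)!$. There are $n(p_z+o_P(1))$ coordinates near $z$. By the Cauchy–Schwarz inequality, their total slack is asymptotically at least

$$\frac{s^{(2a)}(z)}{(2a)!}\,\frac{m_{z,a}^2}{p_z}.$$

In $Qh$, the coefficient of highest order allowed at $z$ is multiplied by $e^{-tz^2/2}$. Lower order coefficients are unrestricted and cost nothing. Fatou's lemma therefore gives

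$$Qh\in\mathcal C_F,\qquad EB(Qh)\le\mathcal S_\infty.\tag{20}$$

*Step 3: restoring the noise.* Note that $K_\emptyset=\varepsilon(1-\varepsilon)v_0\otimes v_0$ has norm $\rho<1$. Put $\kappa^2=1-\delta$ and

$$A=K_\emptyset-\kappa^2QK_\emptyset Q^*,\qquad \Sigma^\circ=I-\kappa^2QQ^*-A.$$

The operator $A$ has rank at most two, and $A=\delta K_\emptyset+O(\delta^2)$. Thus

$$\|Av\|_1\le C\delta\|v\|,\qquad \Sigma^\circ\ge\{\delta(1-\rho)-C\delta^2\}I\ge0.$$

Work on the span of $\mathcal H_F$ and the range of $Q$. Take an independent $\xi^\circ\sim N(0,\Sigma^\circ)$ and set $Y^\circ=\kappa QY+\xi^\circ$.

Then $Y^\circ$ is $\kappa Qh$ plus independent Gaussian noise of covariance $I-K_F+K^\circ$, where

$$K^\circ=K_F-K_\emptyset-\kappa^2Q(K-K_\emptyset)Q^*.$$

By (15) and (16),

$$0\le\langle Q(K-K_\emptyset)Q^*u,u\rangle=\varepsilon\operatorname{Var}_H\big(1_F(\theta)e^{-t\theta^2/2}\langle u,e_\theta-e_H\rangle\big)\le\sum_{c\ne0}p_c\langle u,e_c-e_H\rangle^2.$$

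The last sum equals $\langle(K_F-K_\emptyset)u,u\rangle$. Hence $0\le K^\circ\le K_F-K_\emptyset$.

It follows that a $N(0,K^\circ)$ vector only transfers mass among the nonzero cells. Adding an independent such vector to $\kappa Qh$ gives $h^\circ\in\mathcal C_F$ with $EB(h^\circ)\le\mathcal S_\infty$. The variable $Y^\circ$ has exactly the law attached to $h^\circ$ in (6).

Let $\sigma^\circ$ be its relative score. Use (18) for $Y$ and Gaussian integration by parts for $\xi^\circ$:

$$E[\langle Y^\circ-\kappa Q\sigma,u\rangle\,b(Y^\circ)]=E[\partial_{(I-A)u}b(Y^\circ)].$$

Comparison with (14) gives

$$\sigma^\circ=\kappa E[Q\sigma\mid Y^\circ]-A(Y^\circ-\sigma^\circ).$$

By (19) and the rank of $A$, we have $E\|AY^\circ\|_1^2\le C\delta^2$. Since $\sigma\perp\mathcal N_1$, Proposition 3 and (10) yield

$$(1-C\delta)\big(E\|\sigma^\circ\|_1^2\big)^{1/2}\le(1+\delta^2)J_\infty^{1/2}+C\delta.$$

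These constants do not depend on $\delta$. So $\Delta(\varepsilon)\le\mathcal E_F(h^\circ)\le\mathcal S_\infty+J_\infty+C\delta$. Letting $\delta\to0$ proves (7). The expansion of $m_n(\varepsilon)$ follows from (12). □

**PROOF of Theorem 3.** Let $S=E[h\otimes h]$, so that $E[Y\otimes Y]=\Sigma$. By (14), extended to linear $b$, we have $E[\sigma\otimes Y]=\Sigma-I$. The projection of $\sigma$ on linear functions of $Y$ is therefore $(I-\Sigma^{-1})Y$. Hence, for any $\varepsilon$,

$$E\|\sigma\|_1^2\ge\operatorname{tr}D(\Sigma+\Sigma^{-1}-2I),\tag{21}$$

with equality if $h$ is centered Gaussian. When $\mathcal C_F$ is a linear space, every $S$ is attained by such an $h$. This gives (9). Nondegeneracy for small $\varepsilon$ is proved in Section A6. □

**PROOF of Theorem 2.** For $F=\emptyset$, the space $\mathcal H_F$ is spanned by $w-\varepsilon$, and $\Sigma=1-\rho$. Since $Ew(1-w)=\varepsilon(1-\varepsilon)(1-\rho)$, the value of (21) is $\Delta_0$. Proposition 1 gives the first assertion.

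For positivity, take $u=u_*-\int u_*f$. For any $F$ and $h\in\mathcal C_F$, we have $\langle h,u\rangle=0$ by (11). Therefore

$$E[\langle\sigma,u\rangle\langle Y,u\rangle]=-\langle K_Fu,u\rangle=-\varepsilon(1-\varepsilon)s(0)^2.$$

Also $E\langle Y,u\rangle^2\le\|u\|^2$. With (10), this bounds $E\|\sigma\|_1^2$ away from zero, uniformly in $F$ and $h$.

For strictness, let $F=\{z,z'\}$ consist of two atoms of $H$, and put $g=e_z-e_{z'}$. For small $\eta$ of either sign, a centered Gaussian $h$ with covariance $K_F-K_\emptyset+\eta\,g\otimes g$ is admissible and has $B(h)=0$. At $\eta=0$ its value is $\Delta_0$, and

$$\Sigma^{-1}g=g+\langle g,w\rangle(w-\varepsilon)/V_w,\qquad V_w=Ew(1-w).$$

The derivative of (21) at $\eta=0$ is thus

$$\|g\|_1^2-\|\Sigma^{-1}g\|_1^2=-\frac{\langle g,w\rangle}{V_w}\Big\{2\int g'w'f+\frac{Ew'^2}{V_w}\langle g,w\rangle\Big\}.$$

Use $e_z'=(z-d)e_z$ and $w'=(1-w)d$, and let $z'\to\infty$. The derivative tends to a positive multiple of

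$$E_z\big[(1-w)\{2(z-d)d-Ew'^2/V_w\}\big].$$

Under the density proportional to $\phi(x-z)\phi(x)/f(x)$, the moments of $X-z/2$ stay bounded as $z\to\infty$, because $f'/f$ is bounded on $[0,\infty)$. So the mean of $2(z-d)d$ under this density is asymptotic to $z^2/2$. The derivative is nonzero for suitable $z,z'$, and $\Delta<\Delta_0$. □

## 4. Discussion.

The constraint in (1) removes the binomial fluctuation in the number of zeros. The data can detect its absence, and the statistician profits by the amount $J$ in (13). Nature's best response is to disguise the missing fluctuation by adjusting the randomness in the nonzero components. Formula (6) evaluates the best disguise. The last computation in Section 3 exhibits one improvement: the counts at distant atoms should vary less than under independent sampling.

*Scope.* The results are for fixed $\varepsilon$, and no uniformity is claimed as $\varepsilon$ tends to $0$ or $1$. We have no closed form for $\Delta$. We do not know whether degenerate values of $\varepsilon$ exist; Theorems 1 and 2 cover them if they do. The upper bound on $R_{n,k}$ comes from the minimax theorem, so it does not display a second-order minimax rule.

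*Related work.* Second-order minimaxity as the noise level decreases was developed by Levit (1980) and Bickel (1981). Here the growing parameter is the dimension. Since Fisher information is a kinetic energy, (7) resembles the Bogoliubov correction to the mean-field energy of a Bose gas [Lewin, Nam, Serfaty and Solovej (2015)], with the extra requirement that the density be a Gaussian mixture. Step 3 adapts the conditional expectation formula for scores of Blachman (1965). The expansion in Section A4 follows the classical treatment of mean-periodic functions [Schwartz (1947)]. Section A3 uses exponential weights in the manner of Carleman estimates.

## APPENDIX

**A1. The scalar problem.** A minimizing sequence of rules in (2) is bounded in $L^2(\phi)$. Suitable convex combinations converge almost everywhere, so Fatou's lemma gives a minimizer $d$. Define $M$ and $s$ from this rule.

Take a maximizing sequence $G_j=(1-\varepsilon)\delta_0+\varepsilon H_j$, symmetric if $T=\mathbb R$, with vague limit $G$. Write $f_j$ and $d_j$ for the marginals and Bayes rules. Then

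$$m(\varepsilon)-r(G_j)=\varepsilon\int s\,dH_j+\int(d-d_j)^2f_j\to0.$$

So $d=x+f'/f$ with $f=\phi*G$. This rule has at most linear growth, so $s$ is entire, and $s$ vanishes on the support of the limit $H$.

Suppose $M\le1$. The information inequality shows that the bias $b$ satisfies $b'\le-b^2/2$ on $T$, which forces $b\ge0$. Since $\int b\,dG=0$, we get $b(0)=0$, and hence $b=0$ on $[0,\infty)$. Then $d(x)=x$ and $f$ is constant, which is impossible. Thus $M>1\ge m(\varepsilon)$, and $s(0)>0$.

If $G$ has lost mass $\eta$, then $m(\varepsilon)=\int R(\theta,d)\,dG+\eta M$. Brown's identity $r(G_j)=1-\int f_j'^2/f_j$ and Fatou's lemma give $m(\varepsilon)\le\int R(\theta,d)\,dG+\eta$. So $\eta=0$.

Monotonicity of $d$ gives $(d(x)-x)^2\le2R(x,d)\le2M$ for $x\in T$. In particular the support of $H$ is unbounded. If $x\notin T$, then $0\le d(x)\le d(0)$. The formula

$$E[e^{\pm(\theta-x)}\mid X=x]=e^{1/2}f(x\pm1)/f(x)$$

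bounds the posterior moments of $\theta-x$ for $x\in T$. The second moment is at most an absolute multiple of $M$. For $x\notin T$ the posterior is stochastically smaller than at $0$. Hence every $f^{(j)}/f$ is tame.

For $x\ge0$, put $\bar G(x)=G(x,\infty)$. On the event $X>x$, the Bayes rule does at least as well as $X$. Therefore

$$M\bar G(x)=E[(\theta-d)^2;\theta>x]\le\bar G(x)+E[(\theta-d)^2+(\theta-X)^2;\ x\text{ lies between }\theta\text{ and }X].$$

Since $|\theta-d(X)|\le\sqrt{2M}+|X-\theta|$, the last term is at most $C\int(M+(\theta-x)^2)\phi(x-\theta)\,dG$. Thus, with an absolute constant $C$,

$$\bar G(x)\le C\frac M{M-1}f(x)\qquad(x\ge0).\tag{22}$$

Adding $P(\theta\le x<X)\le Cf(x)$ gives $\int_x^\infty f\le Cf(x)$. The reverse inequality holds because $f'/f$ is bounded. Hence

$$f(x+y)\le Ce^{-cy}f(x)\qquad(x,y\ge0).\tag{23}$$

The mirror image of (23) holds on the left, by symmetry if $T=\mathbb R$ and because $f'/f\ge|x|$ otherwise. These bounds show that $\psi_u$ is tame. Integration by parts gives the two identities in (10). It also gives

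$$\int_0^\infty(v-v(0))^2f\le C\int_0^\infty|v-v(0)||v'|f,$$

and likewise on the left. This proves the inequality in (10).

Finally, replace $\varepsilon$ by a nearby $\varepsilon'$, keeping $H$. The marginal becomes $f\{1+(\varepsilon'-\varepsilon)v_0\}$, where $v_0$ is bounded and $\|v_0\|_1<\infty$. So $d$ is within $O((\varepsilon'-\varepsilon)^2)$ of being Bayes for the new prior. Together with (2), this proves (12) and $m'(\varepsilon)=s(0)$.

**A2. Proof of Proposition 1.** First draw $h$. Assign the coordinates at random to cells, with

$$n_0=n-k,\qquad n_z=\lfloor np_z+\sqrt n\,\alpha_z\rfloor\quad(z\in F,\ p_z>0),$$

and put the rest in cell $*$. Given the assignment, choose the $\theta_i$ independently as follows.

- In cell $0$, take $\theta_i=0$.
- In cell $z$, take $z+\beta_z/(p_z\sqrt n)\pm\{\gamma_z/(p_z\sqrt n)\}^{1/2}$ with a fair sign.
- In cell $*$, take each massless $z\in F$ with probability $\alpha_z/(p_*\sqrt n)$. Otherwise sample from $G$ conditioned on that cell.

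Taylor expansion gives $\mathcal S(\pi_n)\to EB(h)$.

Fix a value of $h$. Let $f_n$ be the density of one observation, and $w_c(x)$ the probability of cell $c$ given that observation. Then $\sqrt n(f_n/f-1)\to h$ and $w_c\to p_ce_c$, together with their first derivatives, under a common polynomial bound.

The prior is an i.i.d. prior conditioned on its cell counts $N$ being $(n_c)$. So the density of the data relative to $f^{\otimes n}$ is

$$\Lambda_{n,h}=\prod_j\frac{f_n}f(X_j)\cdot\frac{P(N=(n_c)\mid X)}{P(N=(n_c))},\tag{24}$$

where the probabilities refer to that i.i.d. prior.

Define $Y_n$ as in Step 1, with $\mathcal U=\mathcal H_F$, and work under $f^{\otimes n}$. The first factor of (24) is $\exp(\langle Y_n,h\rangle-\|h\|^2/2)+o_P(1)$.

For the second factor, invert the characteristic function $\prod_j\sum_cw_c(X_j)e^{it_c}$, with $t_0=0$ and the other $q$ variables in $[-\pi,\pi]$. With probability tending to one, a fixed fraction of the observations lie in $[-1,1]$, where all the $w_c$ are bounded below. The product is then $O(e^{-cn|t|^2})$, even with one factor omitted. Rescaling $t$ gives

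$$n^{q/2}P(N=(n_c)\mid X)=(2\pi)^{-q}\int e^{it\cdot W-t^{\mathsf T}C_0t/2}\,dt+o_P(1).$$

Here $C_0$ is the mean posterior covariance of the cell indicators under $G$, and

$$W_c=n^{-1/2}\Big\{\sum_jw_c(X_j)-n_c\Big\}=\langle Y_n-h,p_ce_c\rangle+o_P(1).$$

Since $\sum_cw_c'=0$, differentiation in $X_j$ inserts the factor $in^{-1/2}\sum_ct_cw_c'(X_j)$ in the integral. The error is $n^{-1/2}\sum_c|w_c'(X_j)|\,o_P(1)$, uniformly in $j$. The denominator in (24) is evaluated in the same way.

In the joint Gaussian limit of the empirical process and the centered counts, conditioning the counts to vanish leaves covariance $I-K_F$. By Bayes' formula, the second factor of (24) is therefore asymptotic to $dN(0,I-K_F)/dN(0,I)$ at $Y_n-h$.

Average over $h$, and call the resulting density $\Lambda_n$. We obtain

$$\Lambda_n=\Lambda(Y_n)+o_P(1),\qquad \sum_jD_j^2=\sum_j(\partial_j\log\Lambda_n)^2=\|\nabla\log\Lambda(Y_n)\|_1^2+o_P(1).$$

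By Le Cam's third lemma, $\sum D_j^2\Rightarrow\|\sigma\|_1^2$ under $\pi_n$.

It remains to prove uniform integrability. It suffices to show that $ED_1^4=O(n^{-2})$, and by Jensen's inequality we may fix $h$. The posterior probability of an assignment $(c_j)$ is proportional to $\prod w_{c_j}(X_j)$. Put $N_{ab}=\sum_j1\{c_j=a\}w_b(X_j)$. Swapping the labels of coordinates $1$ and $j$ and summing over $j$ gives, for $a\ne b$,

$$w_b(X_1)\,E[1\{c_1=a\}N_{ba}\mid X]=w_a(X_1)\,E[1\{c_1=b\}N_{ab}\mid X].$$

Given the labels, $N_{ab}$ and $N_{ba}$ are sums of independent bounded variables with the same mean $n\int w_aw_bf_n\ge cn$. Divide by this mean and sum over $b$. It follows that

$$P(c_1=a\mid X)-w_a(X_1)=O(n^{-1/2})\quad\text{in every }L^p.$$

The posterior means within cells grow at most linearly, and $(\log f_n/f)'=O(n^{-1/2})$ in every $L^p$. Hölder's inequality completes the proof. □

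**A3. Proof of Proposition 2.** Put $\lambda^2=M-1$ and $\mathcal L=\partial^3-\lambda^2\partial$. Differentiating $f^2u_*$ gives

$$-2\mathcal Lf=fu_*'+2f'u_*.\tag{25}$$

Suppose the proposition fails along a sequence $r\to\infty$. Set $L=r^{0.9}$ and $t=r^{0.6}$. Write $\mathfrak n$ for any quantity of size $O(e^{-cL^2})$, and call it *negligible*. Factors $e^{O(tr)}$ preserve negligibility. Recall also that $f\ge e^{-Cr}$ on $[0,2r]$.

*(a) The function $u_*$ is negligible on $|x-r|\le2L$.* By (11), $|s(x+iy)|\le Ce^{y^2/2}$ for $x\ge0$, and likewise for derivatives. In the disc $|\zeta-r|<10L$, the segment $[r,r+1]$ has harmonic measure at least $c/\log L$ at points with $|\zeta-r|\le5L$. By the two-constants theorem, $s$ is negligible on the smaller disc.

For fixed $0<b<1$, consider the smoothed function

$$Eu_*(x+bZ)=Es\big(x+i\sqrt{1-b^2}\,Z\big).\tag{26}$$

It follows that this function and its derivatives are negligible on $|x-r|\le3L$.

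Fix $|x_0-r|\le2L$, and let $\|\cdot\|_W$ be the $L^2$ norm with weight $W(x)=f(x)\phi(x-x_0)/f(x_0)$. As a function of $x$, the product $\phi(x-\theta)\phi(x-x_0)$ is a constant times $e^{-(\theta-x_0)^2/4}$ times the normal density with mean $(\theta+x_0)/2$ and variance $1/2$. Integrating over $G$ and using (26), we find that $\int u_*'(\mathcal Lf)\phi(x-x_0)\,dx$ is negligible.

Now $f'/f$ is bounded on $x\ge0$, and the region $x<0$ contributes negligibly. So (25) gives

$$\|u_*'\|_W\le C\|u_*\|_W+\mathfrak n.$$

Integration by parts, using $(x-x_0)W=(f'/f)W-W'$, then gives $\|(x-x_0)u_*\|_W\le C\|u_*\|_W+\mathfrak n$. Hence, for a large fixed $a$,

$$\|u_*\|_W\le C\max_{|x-x_0|\le a}|u_*(x)|+\mathfrak n.$$

On the other hand, for $|x-x_0|\le a$ and small $b$, (26) gives

$$|u_*(x)|\le\int|u_*'(y)|e^{-(y-x)^2/2b^2}dy+\mathfrak n\le C_a\sqrt b\,\|u_*'\|_W+\mathfrak n.$$

A sufficiently small fixed $b$ proves (a).

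We now compare the two integrals

$$I=\int_0^ru_*^2fe^{tx}\,dx,\qquad A=\int_0^rs(\theta)e^{t\theta}\,d\theta.$$

Since $u_*$ is real analytic and not identically zero, $I\ge ce^t$.

*(b) $A\le e^{Cr}I$.* Let

$$p(x)=a_-e^{-\lambda(x-r)}+a_0+a_+e^{\lambda(x-r)}$$

be the solution of $\mathcal Lp=0$ that agrees with $f$ to second order at $r$. Its coefficients are $O(f(r))$. Put $v=f-p$. Variation of constants in (25), followed by one integration by parts, gives

$$|v(x)|\le Ce^{\lambda|x-r|}\Big(|u_*(r)|+\Big|\int_r^x|u_*|\Big|\Big).$$

Thus $v$ is negligible on $|x-r|\le2L$, and

$$\int_{-\infty}^r(u_*^2+v^2)e^{tx}dx\le e^{Cr}I.$$

Evaluating $p$ at $r+L$ and using (23) gives $a_+=O(e^{-\lambda L}f(r))$. Evaluation at $r+L/2$ then gives $a_0=o(f(r))$, so $a_-\sim f(r)$. Let $q$ be the combination of the same exponentials with $\phi*q=p$. Then $q\ge e^{-Cr}$ on $(-\infty,r]$.

Let $\mu$ be the restriction of $q\,d\theta-G$ to $(-\infty,r]$. Because $s$ vanishes on the support of $H$,

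$$e^{-Cr}A-e^{Cr}\le\int s(\theta)e^{t\theta}d\mu=\int u_*(x)\,e^{tx+t^2/2}\,(\phi*\mu)(x+t)\,dx.$$

The part $x\ge r-L$ is negligible, by (a) and Gaussian decay. On the rest, $\phi*\mu$ may be replaced by $-v$ with negligible error. Write $e^{tx+t^2/2}=e^{tx/2}e^{t(x+t)/2}$ and apply the Cauchy–Schwarz inequality. The right side is at most $e^{Cr}I$, proving (b).

*(c) $I\le C+r^Ce^{-t^2/2}(A+1)$.* By (25) and integration by parts,

$$\int_{-\infty}^ru_*(\mathcal Lf)e^{tx}dx=\frac14\int_{-\infty}^ru_*^2(tf-3f')e^{tx}dx+\mathfrak n\ge I-C.$$

As in (b), the left side changes negligibly if we restrict $G$ to $(-\infty,r]$ in the factor $\mathcal Lf$ and integrate over all $x$. With $\varphi(\theta)=e^{t\theta}s(\theta)$, it then equals

$$-e^{-t^2/2}\int_{\theta\le r}(\mathcal L\varphi)(\theta+t)\,dG(\theta).$$

Within complex distance $2$ of $[0,r+t]$, we have $|\varphi|\le e^{2tr}$. So on each unit subinterval, $\varphi$ is within $1$ in $C^3$ norm of a polynomial of degree $O(tr)$. Its $L^1$ norm there is at most $A+1$. The Markov and Nikolskii inequalities give $|\mathcal L\varphi|\le r^C(A+1)$. On the negative axis, $|\mathcal L\varphi|\le Ct^3$ directly. This proves (c).

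Together, (b) and (c) give $I\le C+e^{Cr-t^2/2}I$. This is impossible, since $t^2=r^{1.2}$ and $I\to\infty$. □

**A4. Expansion over the contact points.** Put $\Pi(\zeta)=\zeta s(\zeta)$. For complex $\zeta$, define

$$k_\zeta(x)=u_*(x)+\frac{\zeta}{\phi(x-\zeta)}\int_x^\infty\{u_*(y)-s(\zeta)\}\phi(y-\zeta)\,dy.$$

The integral over the whole line is zero, so for $x<\operatorname{Re}\zeta$ one may integrate from $-\infty$ instead. It follows that $k_\zeta$ is tame, with constant $O((1+|\zeta|)(1+|s(\zeta)|))$. Gaussian integration by parts gives

$$\tilde k_\zeta(\theta)=\frac{\Pi(\zeta)-\Pi(\theta)}{\zeta-\theta}.$$

Consequently, for entire $\varphi$ and a contour $\Gamma$ avoiding the zeros of $\Pi$,

$$\frac1{2\pi i}\int_\Gamma\frac{\varphi(\zeta)\tilde k_\zeta(\theta)}{\Pi(\zeta)}d\zeta=\varphi(\theta)1\{\theta\text{ inside }\Gamma\}-\frac{\Pi(\theta)}{2\pi i}\int_\Gamma\frac{\varphi(\zeta)\,d\zeta}{\Pi(\zeta)(\zeta-\theta)}.\tag{27}$$

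The last term is $O(s_0)$ on $T$. Near a point where $\Gamma$ crosses $T$, this holds because the left side is bounded and $s_0$ is positive.

Define $u_{z,a}=\operatorname{Res}_{\zeta=z}(\zeta-z)^ak_\zeta/\Pi(\zeta)$. Then (27) proves (15). At a zero of $\Pi$ outside $T$, the real and imaginary parts of these residues belong to $\mathcal N$.

Let $V$ be the orthogonal complement of $\mathcal N$ in $\mathcal H$. For $v\in V$, the meromorphic function

$$\hat v(\zeta)=\Pi(\zeta)^{-1}\int vk_\zeta f$$

therefore has poles only in $\mathcal Z\cup\{0\}$.

We use Cartan's minimum modulus theorem [Levin (1996), Lecture 11] in the following form. If $g$ is analytic and bounded by $e^N$ on $|\zeta|\le2eR$, and $|g(0)|=1$, then $\log|g|\ge-N\log(C/\eta)$ on $|\zeta|\le R$, outside discs whose radii sum to at most $\eta R$.

Apply this to $s$ around its maximum on $[j,j+1]$, with $R=4$ and $\eta=j^{-2}$, for large $j$. By Proposition 2, there are $y_0\in[1,2]$ and $x_j\in[j,j+1]$ such that

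$$|\Pi(\zeta)|\ge c\exp(-|\zeta|^{1.95})$$

on the half-lines $\operatorname{Im}\zeta=\pm y_0$, $\operatorname{Re}\zeta\ge0$, and on the vertical segments joining them through the $x_j$. Take $x_0>0$ below the first positive contact point.

Let $\Gamma_j$ be the boundary of the half-strip $\operatorname{Re}\zeta\ge x_j$, $|\operatorname{Im}\zeta|\le y_0$, together with its mirror image if $T=\mathbb R$. On these contours,

$$|\hat v(\zeta)|\le C\|v\|\exp(2|\zeta|^{1.95}).\tag{28}$$

For entire $\varphi$ with Gaussian decay in the strip, put

$$\mu_v[\varphi]=\varphi(0)\langle v,u_{0,0}\rangle+\frac1{2\pi i}\int_{\Gamma_0}\varphi\hat v\,d\zeta.$$

If $u$ is bounded with compact support, (27) shows that

$$u-\tilde u(0)u_{0,0}-\frac1{2\pi i}\int_{\Gamma_0}\frac{\tilde u(\zeta)k_\zeta}{\Pi(\zeta)}\,d\zeta\ \in\ \mathcal N.$$

Hence $\langle v,u\rangle=\mu_v[\tilde u]$. It follows that $g=vf$ is entire, with

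$$g(x)=\mu_v[\phi(x-\cdot)],\qquad |g(x+iy)|+|g'(x+iy)|\le C\|v\|\exp(C|x|^{1.95}+y^2).\tag{29}$$

**A5. Proof of Proposition 3.** Let $v\in V$ and $g=vf$, and write $\|g\|_*^2=\int g^2/f$. Put $\tau=t/(1+t)$ and $g_t(x)=\mu_v[e^{-t\theta^2/2}\phi(x-\theta)]$. Completing the square gives

$$g_t(x)=\sqrt{1-\tau}\,e^{-\tau x^2/2}\,Eg\big((1-\tau)x+i\sqrt\tau Z\big).\tag{30}$$

We claim that as $t\to0$, uniformly over $v\in V$,

$$\|g_t/f-e^{-\tau x^2/2}v\|=o(\|v\|),\qquad\|(g_t/f)'-e^{-\tau x^2/2}v'\|=o(\|v\|_1).\tag{31}$$

If $x\notin T$, then $x<0$ and $\Gamma_0$ lies in the right half-plane. By (28), $|g|+|g'|\le C\|v\|(1+|x|)\phi(x)$. The same bound, with an extra factor $t$, holds for $g_t-g$. Since $f\ge(1-\varepsilon)\phi$, this proves the part of (31) outside $T$. It also gives $\|g'\|_*\le C\|v\|_1$.

For an integer $j\in T$, put

$$\chi_j(x)=g(x)e^{-(x-j)^2},\qquad \Omega_j=(1+|j|)^{0.98},\qquad A_j=\|\chi_j\|_2+e^{-|j|^{1.95}}\|v\|.$$

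Here $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. Since $f(x)/f(j)\le e^{C|x-j|}$,

$$\sum_jA_j^2/f(j)\le C\|v\|^2.\tag{32}$$

Apply Plancherel's theorem on horizontal lines, use (29), and integrate against $e^{-5y^2}dy$. This gives

$$\int e^{\omega^2/5}|\hat\chi_j(\omega)|^2d\omega\le C\|v\|^2e^{C|j|^{1.95}}.$$

Splitting at $|\omega|=\Omega_j$, we obtain for all $a\ge1$

$$\|\chi_j^{(a)}\|_2\le\big(\Omega_j^a+C^a\sqrt{a!}\big)A_j.$$

Summing the Taylor series and removing the Gaussian factor, we get for every $b>0$

$$\Big\|\sup_{|\zeta|\le b}|g(\cdot+\zeta)-g|\Big\|_{L^2[j,j+1]}\le Cb\,\Omega_j\,e^{b\Omega_j+Cb^2}A_j.$$

Let $y=\sqrt\tau(1+|j|)$. For $x\in[j,j+1]$, the displacement in (30) is at most $b=\sqrt\tau(y+|Z|)$, and

$$b\,\Omega_j=\tau^{0.01}y^{0.98}(y+|Z|),\qquad e^{-\tau x^2/2}\le Ce^{-y^2/4}.$$

Taking the expectation in (30) therefore gives, for small $t$,

$$\|g_t-e^{-\tau x^2/2}g\|_{L^2[j,j+1]}\le C\tau^{0.01}e^{-y^2/8}A_j.$$

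With (32), this proves the first part of (31), and also $\|\tau xg_t\|_*=o(\|v\|)$.

The same estimate applies to $g'$, with $\|v\|_1$ in (32). Moreover $g_t'+\tau xg_t$ is $1-\tau$ times the transform (30) of $g'$. Since $f'/f$ is bounded on $T$, the second part of (31) follows.

Next let $F=\{z\in\mathcal Z:|z|<x_j\}$. Let $g_{t,j}(x)$ be the sum of the residues of $e^{-t\zeta^2/2}\phi(x-\zeta)\hat v(\zeta)$ over $F\cup\{0\}$. The difference $g_t-g_{t,j}$ is the corresponding integral over $\Gamma_j$.

On that contour, $\|e_\zeta\|+\|e_\zeta\|_1\le Ce^{C|\zeta|}$. By (28), for fixed $t$ the function $(g_t-g_{t,j})/f$ is $o(\|v\|)$ in both norms as $j\to\infty$. So (31) holds for $g_{t,j}$ when $j=j(t)$ is large enough.

By (16),

$$Qv=g_{t,j}/f-\Big(\int g_{t,j}\Big)e_H.$$

Since $\int g=0$, (31) gives $\int g_{t,j}=o(\|v\|)$. Also $v_0\in V$. Thus for small $t$ all three inequalities of the proposition hold on $V$, with $\eta/2$ in place of $\eta$.

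Finally, let $\mathcal N_1$ increase through finite-dimensional subspaces with dense union in $\mathcal N$. As $Q$ has finite rank, each of its two operator norms on $\mathcal N_1^\perp$ decreases to the corresponding norm on $V$. Choose $\mathcal N_1$ so that both are at most $1+\eta$.

Subtract from each $u_{z,a}$ its orthogonal projection on $\mathcal N_1$. This preserves (15) and leaves $Q$ unchanged on $\mathcal N_1^\perp$. It makes $Q$ vanish on $\mathcal N_1$, so the first inequality holds on all of $\mathcal H$. □

**A6. Nondegeneracy for small $\varepsilon$.** In this section constants are absolute. Put $\mu=\sqrt M$ and $\ell=\sqrt{\log\mu}$. As $\varepsilon\to0$ we have $R(0,d)\to0$, while $d(x)\ge x-\sqrt2\mu$. Hence $\mu\to\infty$.

For $x,y\ge0$,

$$P(\theta>x+y\mid X=x)\le C\phi(y),\qquad x-2\ell-\mu-1\le d(x)\le x+C.\tag{33}$$

The two upper bounds follow from (22). The lower bound follows from monotonicity and $R(x-2\ell,d)\le\mu^2$, and is trivial if $x<2\ell$.

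Every contact point $z>0$ satisfies

$$z\ge d(z-2\ell)+\mu-1.\tag{34}$$

Otherwise $|d(X)-z|\le\mu-1$ whenever $|X-z|\le2\ell$, and $R(z,d)\le(\mu-1)^2+C<M$. Since $d(-2\ell)\ge-2\ell-C$, (34) first gives $z>2\ell$ and then $z\ge\mu-1$.

We proceed by induction along the nonnegative atoms. For such an atom $z$, let $d_-(x)$ and $d_+(x)$ be the posterior means given $\theta\le z$ and $\theta>z$. The induction hypothesis has two parts:

- there is no contact point in $(z,z+\mu-2)$;
- $d_-(x)\ge z-1/\mu$ for $x\ge z+\mu/2$.

Both hold for $z=0$, because all other atoms have modulus at least $\mu-1$.

Let $z_1$ be the next atom and $\omega(x)=P(\theta>z\mid X=x)$. The logit of $\omega$ has derivative $d_+-d_-\ge\mu-2$. Define $x_*$ by $\omega(x_*)=1/2$.

The first bound in (33) gives $x_*\ge z+\mu-C$ and $z_1\le d_+(x_*)\le x_*+C$. Since $\omega(x_*-1)\le e^{2-\mu}$, the lower bound in (33) at $x_*-1$ gives $x_*\le z+\mu+2\ell+3$.

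Also $d(x_*+1)\ge z_1-1$. So by (34), each contact point above $z$ either lies in

$$I=[z+\mu-2,\ x_*+1+2\ell]$$

or is at least $z_1+\mu-2$. Using (33) again, we obtain

$$d(x)-z=\omega(x)\{\mu+O(\ell)\}+O(1/\mu)\qquad(|x-x_*|\le\mu/4).$$

For $\theta\in I$, put $a=x_*-\theta=O(\ell)$, $U=d(\theta+Z)-z$ and $U_1=2(\theta-z)U-U^2$. Then

$$R=(\theta-z)^2-EU_1,\qquad R'=2(\theta-z)-2EU-EZU_1,\qquad R''=2-4EZU-E(Z^2-1)U_1.$$

Outside an event that contributes $o(1)$ to these expressions,

$$U_1=\mu^2(2\omega-\omega^2)\{1+O(\ell/\mu)\}+O(1),\qquad |\omega-1\{Z>a\}|\le e^{-\mu|Z-a|/2}.$$

At a contact point $R=\mu^2$, so $P(Z>a)=O(\ell/\mu)$ and $a\ge\ell$. On the subinterval of $I$ where $a\ge\ell$, uniformly in $z$,

$$R'=2\mu(1+o(1))-\mu^2\phi(a)(1+o(1)),\qquad R''=O(1)-\mu^2a\phi(a)(1+o(1)).$$

Every critical point in this subinterval therefore has $\mu\phi(a)=2+o(1)$ and $R''<0$. Hence there is at most one. So $z_1$ is the only contact point in $I$, it satisfies $s''(z_1)>0$, and $(z_1,z_1+\mu-2)$ contains no contact point.

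Finally, $P(\theta\le z\mid\theta\le z_1,X=x)$ decreases in $x$ and is $O(e^{-\mu})$ at $x_*+1$. This gives the second part of the hypothesis for $z_1$. The induction covers all positive contact points, and symmetry covers the negative ones. □
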